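# CONVERGENCE ANALYSIS OF AN INVERTED ADAPTIVE CRITIC FOR CONVEX OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive critic of the dual heuristic type learns the co-state as a function of the state. We reverse the network, so that it learns the state as a function of the co-state, and train it only along the trajectory it produces. Consider a known control-affine plant, driven by disturbances of unknown law, with a Hamiltonian convex in the state and with bounded invariant sets of states and co-states. We prove that the expected cost exceeds the optimum by at most three terms: the regret of the critic's fitting rule, the network's error in representing the optimal solution, and a term that can be kept bounded. No exploration is needed, and intermediate solutions need not be representable. For the deterministic regulator with a stabilizable linear plant and smooth, strongly convex costs, a coercive network that is linear in its weights and contains the optimum yields optimal control in the limit, without a stabilizing initial control. A linear quadratic example shows that the conventional critic, trained in the same way, can converge to a wrong control.

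## 1 Introduction

In dual heuristic programming [1], a critic network maps the state to the co-state, and the control is computed from its output. Liu and Balakrishnan [2] asked whether alternating the action and critic cycles finds the optimal control. For a linear quadratic problem with a stabilizing linear initial control, they reduced the procedure to Hewer's iteration [3], under one norm condition for each cycle. The networks were taken to reproduce their targets exactly.

Later proofs for nonlinear plants keep this idealization [4][5], or require every intermediate target to be fitted well, either uniformly [6] or on samples covering the states that other controls can reach [7]. One would like to assume only that the network can represent the *optimal* solution, and to train it only where the plant goes. Training along a trajectory converges when the control is fixed [8] or depends weakly on the weights [9]. With a greedy control it can diverge, even for co-state critics [10]. For general decision processes, exponentially many samples may be needed although the optimum is representable [11]. For convex problems, on-line methods such as [12] compete with linear feedback, while methods such as [13] must simulate future disturbances.

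This paper obtains the desired guarantee for convex problems by interchanging the input and the output of the critic. Claim 3 reduces on-line optimal control, under the assumptions of Section 2.1, to on-line regression with an arbitrary network. Claim 4 derives rates for Markov disturbances. Claim 5 treats the regulator of [2] with positive definite weights and its nonquadratic extensions, and uses neither of the two norm conditions.

Several ingredients are borrowed. The convexity assumption is Arrow's sufficiency condition [14]. Conjugate value functions and the propagation of supporting planes are classical [15][16]. Reductions of control to no-regret learning appear in [17], where an expert supplies the targets. Replacing a fixed point by a mixture is an idea from forecast hedging [18] and expected variational inequalities [19]. To our knowledge, the inverted critic and the resulting cost bounds are new.

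## 2 Background

### 2.1 The Optimal Control Problem

The plant and the cost are

$$x_{k+1}=f(x_k,u_k,\xi_k),\qquad I_T=E\sum_{k=0}^{T-1}\ell_k,\quad \ell_k=\ell(x_k,u_k,\xi_k) \qquad (1)$$

where $x_k\in\mathcal X\subset\Re^p$, $u_k\in U\subset\Re^m$, and $x_0$ is given. The functions $f$ and $\ell$ are known. The random vector $\xi_k$ is observed before $u_k$ is chosen. The disturbances are unaffected by the controls, may be dependent, and have an unknown law. We write $E_k$ for expectation given $\xi_0,\dots,\xi_{k-1}$, and $I_T^*$ for the least cost of any causal controller that knows the law.

A disturbance acting after the control, as in $y_{k+1}=Ay_k+Bu_k+w_k$, is included by taking $x_{k+1}=Ay_k+Bu_k$ and $\xi_{k+1}=w_k$.

Define the Hamiltonian

$$H(x,\lambda,\xi)=\min_{u\in U}\{\ell(x,u,\xi)+\lambda^Tf(x,u,\xi)\} \qquad (2)$$

and let $u(x,\lambda,\xi)$ be a Borel minimizer. Through Section 3.3 we assume:

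**(A1)** $\mathcal X$ and $U$ are compact and convex. The map $f$ takes values in $\mathcal X$ and is affine in $u$. The utility $\ell$ is bounded and convex in $u$. Both are Borel, and continuous in $(x,u)$.

**(A2)** There are a compact convex set $\Lambda\ni0$, a number $\mu\ge0$ and a Borel map $\tau(x,\lambda,\xi)\in\Lambda$ such that, for all $x,z\in\mathcal X$, $\lambda\in\Lambda$ and $\xi$,

$$H(z,\lambda,\xi)\ge H(x,\lambda,\xi)+\tau(x,\lambda,\xi)^T(z-x)+\tfrac\mu2|z-x|^2. \qquad (3)$$

In smooth problems $\tau$ is the right side of the co-state equation,

$$\tau=\frac{\partial\ell}{\partial x}+\Big(\frac{\partial f}{\partial x}\Big)^T\lambda\quad\text{at }u=u(x,\lambda,\xi). \qquad (4)$$

This is the critic target of [2], whose terms in $\partial u/\partial x$ cancel when the control is stationary.

For examples, suppose that (A1) holds, $\|\partial f/\partial x\|\le a<1$ and $|\partial\ell/\partial x|\le G$. Then Eq. (4) preserves the ball of radius $\kappa=G/(1-a)$, and (A2) holds in each of the following cases.

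- The plant is affine in $(x,u)$ and $\ell$ is jointly convex. This includes quadratic costs with saturating controls.
- $f=f_0(x,\xi)+Bu$ and $\ell=q(x,\xi)+r(u)$, where $\partial f_0/\partial x$ is $b$-Lipschitz and $q$ is $(\mu+\kappa b)$-strongly convex in $x$.
- $f$ and $\ell$ have this same form, and $q$ and the components of $f_0$ are convex and nondecreasing in $x$. Here $\Lambda$ is the nonnegative part of the ball, and the curvature of $f_0$ is unrestricted.

The bound $a<1$ in these examples concerns the plant, possibly after a fixed preliminary feedback. Nothing is assumed about the closed-loop Jacobians of the optimal or the learned controls.

### 2.2 Dynamic Programming and the Inverse Co-State Map

Let $V_0,\dots,V_T$ be bounded Borel functions $V_k(z;\xi_0,\dots,\xi_{k-1})$, continuous in $z\in\mathcal X$. We call them an *upper solution* if $V_T\ge0$ and

$$V_k(z)\ge E_k\min_{u\in U}\{\ell(z,u,\xi_k)+V_{k+1}(f(z,u,\xi_k))\}\quad\text{for all }z. \qquad (5)$$

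Conditional expectations are taken with regular conditional laws, so $z$ may depend on $\xi_0,\dots,\xi_{k-1}$. The optimal cost-to-go is an upper solution, with $V_0(x_0)=I_T^*$. Put

$$W_k(\lambda)=\max_{z\in\mathcal X}\{\lambda^Tz-V_k(z)\},\qquad D_k(z,\lambda)=V_k(z)+W_k(\lambda)-\lambda^Tz\ge0. \qquad (6)$$

The gap $D_k(z,\lambda)$ vanishes exactly when $\lambda$ is a subgradient of $V_k$ at $z$. A map $\lambda\mapsto z^*$ with zero gap therefore inverts the co-state map. We measure approximation error by this gap. If $\nabla V_k$ is $L$-Lipschitz and $z^*$ is interior, then $D_k(z,\lambda)\le\frac L2|z-z^*|^2$.

### 2.3 The Inverted Critic and Its Training Procedure

The critic is a Borel map $X(\lambda,s)$ whose output is a state. Its second input $s_k$ is any chosen function of $\xi_0,\dots,\xi_{k-1}$. Let $\rho>0$ bound the norms of all states and critic outputs, and let $\kappa>0$ bound the norm on $\Lambda$. Brackets $\langle\cdot\rangle$ denote the arithmetic mean over an inner index $j$, and $\Pi$ denotes Euclidean projection.

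*Action cycle.* At time $k$ the critic $X_{k+1}$ is available. Choose a number of steps $n=n_{k+1}$, and put $\eta=\kappa/(2\rho\sqrt n)$ and $\lambda^1_{k+1}=0$. For $j=1,\dots,n$ compute

$$\begin{aligned}u_k^j&=u(x_k,\lambda^j_{k+1},\xi_k),\qquad x^j_{k+1}=f(x_k,u_k^j,\xi_k),\\ \lambda^{j+1}_{k+1}&=\Pi_\Lambda\big[\lambda^j_{k+1}+\eta\,\big(x^j_{k+1}-X_{k+1}(\lambda^j_{k+1},s_{k+1})\big)\big].\end{aligned} \qquad (7)$$

Like the relaxed iteration of [2], this seeks a control that is consistent with the critic. The applied control and the target co-state are

$$u_k=\langle u_k^j\rangle,\qquad \tau_k=\langle\tau(x_k,\lambda^j_{k+1},\xi_k)\rangle\in\Lambda. \qquad (8)$$

Since $f$ is affine in $u$, we have $x_{k+1}=\langle x^j_{k+1}\rangle$.

*Critic cycle.* For $k\ge1$, form the loss

$$F_k(X)=\Big\langle(\tau_k-\lambda_k^j)^TX(\lambda_k^j,s_k)+\tfrac\mu2|X(\lambda_k^j,s_k)-x_k|^2\Big\rangle. \qquad (9)$$

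Any measurable fitting rule now selects $X_{k+2}$ from $F_1,\dots,F_k$. The initial critics $X_1,X_2$ are arbitrary. The regret of the rule against a map $X^\circ$ is

$$\mathrm{Reg}_T(X^\circ)=\sum_{k=1}^{T-1}\big[F_k(X_k)-F_k(X^\circ)\big]. \qquad (10)$$

When $\mu>0$, Eq. (9) is, up to a constant, a least squares loss with targets $x_k-(\tau_k-\lambda_k^j)/\mu$. For $f=Ax+Bu$, $\ell=\frac12|x|^2+r(u)$ and $\mu=1$, the target is $\lambda_k^j-A^T\langle\lambda_{k+1}\rangle$. This is the co-state equation solved for the state.

## 3 Mathematical Analysis of the Training Procedure

The inputs and the targets in Eq. (9) are both generated by an imperfect critic. Why should fitting them improve the control? What happens if the action cycle fails to converge? We examine the two cycles separately and then combine them.

### 3.1 Analysis of the Critic Cycle

Fix an upper solution and a Borel map $X^\circ$ with values in $\mathcal X$. For $k\ge1$ define

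$$\begin{aligned}\Gamma_k&=\big\langle(\lambda_k^j)^Tx_k^j-W_k(\lambda_k^j)\big\rangle,\\ d_k&=\big\langle D_k(X^\circ(\lambda_k^j,s_k),\lambda_k^j)\big\rangle,\\ e_k&=\big\langle(\tau_k-\lambda_k^j)^T(x_k^j-X_k(\lambda_k^j,s_k))\big\rangle.\end{aligned} \qquad (11)$$

Here $\Gamma_k$ evaluates the supporting planes of $V_k$ with slopes $\lambda_k^j$. The term $d_k$ is the approximation error of $X^\circ$, and $e_k$ measures the inconsistency left by the action cycle.

**Claim 1:** Under (A1) and (A2), $E[\ell_0+\Gamma_1]\le V_0(x_0)$, and for $1\le k<T$,

$$E_k[\ell_k+\Gamma_{k+1}]-\Gamma_k\le E_k\big[F_k(X_k)-F_k(X^\circ)+e_k\big]+d_k. \qquad (12)$$

**Proof:** Fix $z\in\mathcal X$, $u\in U$ and $j$, and write $\lambda=\lambda^j_{k+1}$. Eqs. (6), (2) and (3) give

$$\begin{aligned}\ell(z,u,\xi_k)+V_{k+1}(f(z,u,\xi_k))&\ge H(z,\lambda,\xi_k)-W_{k+1}(\lambda)\\&\ge\ell(x_k,u_k^j,\xi_k)+\lambda^Tx^j_{k+1}-W_{k+1}(\lambda)\\&\quad+\tau(x_k,\lambda,\xi_k)^T(z-x_k)+\tfrac\mu2|z-x_k|^2.\end{aligned}$$

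Average over $j$ and use the convexity of $\ell$ in the control. Then minimize over $u$ and apply Eq. (5). The result is

$$V_k(z)\ge E_k\big[\ell_k+\Gamma_{k+1}+\tau_k^T(z-x_k)\big]+\tfrac\mu2|z-x_k|^2. \qquad (13)$$

Taking $k=0$ and $z=x_0$ proves the first assertion.

For $k\ge1$, evaluate Eq. (13) at $z^j=X^\circ(\lambda_k^j,s_k)$, which depends only on $\xi_0,\dots,\xi_{k-1}$. By Eq. (6),

$$\langle V_k(z^j)\rangle=d_k+\Gamma_k-\big\langle(\lambda_k^j)^T(x_k^j-z^j)\big\rangle.$$

Since $x_k=\langle x_k^j\rangle$, averaging Eq. (13) over these points yields

$$E_k[\ell_k+\Gamma_{k+1}]-\Gamma_k\le d_k+E_k\Big\langle(\tau_k-\lambda_k^j)^T(x_k^j-z^j)-\tfrac\mu2|z^j-x_k|^2\Big\rangle.$$

By Eqs. (9) and (11), the last bracket equals

$$F_k(X_k)-F_k(X^\circ)+e_k-\tfrac\mu2\big\langle|X_k(\lambda_k^j,s_k)-x_k|^2\big\rangle.$$

Dropping the final term gives Eq. (12). ∎

The proof uses the Bellman inequality at the points $z^j$, which the plant need never visit. Convexity carries the information there from $x_k$, and this takes the place of exploration.

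### 3.2 Analysis of the Action Cycle

For a general network, Eq. (7) may have several fixed points or may cycle. Claim 1 needs only an upper bound on $e_k$.

**Claim 2:** For every critic bounded by $\rho$, continuous or not, $e_k\le2\kappa\rho/\sqrt{n_k}$.

**Proof:** Put $v^j=x_k^j-X_k(\lambda_k^j,s_k)$, so that $|v^j|\le2\rho$. Projection is nonexpansive, so every $t\in\Lambda$ satisfies

$$|\lambda_k^{j+1}-t|^2\le|\lambda_k^j-t|^2-2\eta\,(t-\lambda_k^j)^Tv^j+4\eta^2\rho^2.$$

Summing over $j$, with $\lambda_k^1=0$, gives

$$\big\langle(t-\lambda_k^j)^Tv^j\big\rangle\le\frac{\kappa^2}{2\eta n_k}+2\eta\rho^2=\frac{2\kappa\rho}{\sqrt{n_k}}.$$

This holds for all $t\in\Lambda$ at once. It therefore holds for $t=\tau_k$, although $\tau_k$ is determined one step later. ∎

### 3.3 Convergence of the Successive Training Towards Optimality

The two estimates combine into the main result.

**Claim 3:** Assume (A1) and (A2). For every disturbance law, every fitting rule with outputs bounded by $\rho$, every upper solution and every Borel map $X^\circ$ into $\mathcal X$,

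$$I_T-V_0(x_0)\le E\,\mathrm{Reg}_T(X^\circ)+\sum_{k=1}^{T-1}E\,d_k+2\kappa\rho\Big(1+\sum_{k=1}^{T-1}n_k^{-1/2}\Big). \qquad (14)$$

If the $V_k$ are the optimal costs-to-go, the left side is $I_T-I_T^*$.

**Proof:** Take expectations in Claim 1 and add. The terms $\Gamma_1,\dots,\Gamma_{T-1}$ cancel, and Claim 2 bounds each $e_k$. Since $V_T\ge0$, we have $W_T\le\kappa\rho$ on $\Lambda$, and hence $-\Gamma_T\le2\kappa\rho$. ∎

The approximation error enters Eq. (14) with coefficient one. It concerns the single map $X^\circ$, evaluated only at the co-states used in training.

To obtain rates, consider a stationary problem.

**(A3)** The disturbances form a time-homogeneous Markov chain, and $s_k=\xi_{k-1}$ with $s_0$ given. There are a constant $c$ and a bounded Borel function $V(z,s)$, continuous in $z$, such that

$$c+V(z,s)=E\Big[\min_{u\in U}\{\ell(z,u,\xi_k)+V(f(z,u,\xi_k),\xi_k)\}\,\Big|\,s_k=s\Big]. \qquad (15)$$

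Let $S=\sup V-\inf V$, and let $\varepsilon(X^\circ)$ be the supremum over $(\lambda,s)$ of the gap of $X^\circ(\lambda,s)$ with respect to $V(\cdot,s)$.

The functions $V_k=V(\cdot,s_k)-\inf V+c(T-k)$ satisfy Eq. (5) with equality, and $0\le V_T\le S$. Hence $V_0(x_0)\le I_T^*+S$. With $n_k=k^3$, Claim 3 becomes

$$I_T-I_T^*\le E\,\mathrm{Reg}_T(X^\circ)+T\varepsilon(X^\circ)+S+8\kappa\rho. \qquad (16)$$

A *linear network* is $X=\Phi(\lambda,s)\theta$, where $\|\Phi\|\le1$ and $\theta$ lies in the ball of radius $\rho$ of a separable Hilbert space. The features may be arbitrarily nonlinear. Taking $\mu=0$, which is always allowed, gradient descent on Eq. (9) is the temporal difference rule

$$\theta_{k+2}=\Pi\big[\theta_{k+1}-\alpha_k\big\langle\Phi(\lambda_k^j,s_k)^T(\tau_k-\lambda_k^j)\big\rangle\big],\qquad\alpha_k=\frac{\rho}{\kappa\sqrt k}, \qquad (17)$$

with any $\theta_1=\theta_2$ in the ball. For $\mu>0$, put $\beta=\mu/[4(\kappa+\mu\rho)^2]$.

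**Claim 4:** Assume (A1)–(A3) and $n_k=k^3$. Then Eq. (16) holds for each $\mathcal X$-valued member $X^\circ$ of the network class, with the following regrets.

(i) For a linear network, Eq. (17) gives $\mathrm{Reg}_T\le14\kappa\rho\sqrt T$.

(ii) If $\mu>0$ and the linear network has $d$ weights, online Newton steps give $\mathrm{Reg}_T=O(\beta^{-1}d\log T)$.

(iii) If $\mu>0$ and the class is any finite family $\mathcal N$ of Borel maps into $\mathcal X$, exponential weighting gives $\mathrm{Reg}_T\le2\beta^{-1}\ln|\mathcal N|$.

Moreover, (A3) is automatic for independent, identically distributed disturbances. In that case, suppose that $\mathcal X$ has an interior point and that the maps $\Phi(\lambda)\theta$, with $\theta$ unrestricted, are dense in $C(\Lambda,\Re^p)$. Then Eq. (17) with $\rho=T^{1/4}$ gives $(I_T-I_T^*)/T\to0$.

**Proof:** (i) We follow [20]. Let $h_k$ be the mean in Eq. (17), so that $|h_k|\le2\kappa$ and $F_k(\Phi\theta)=h_k^T\theta$. Then

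$$h_k^T(\theta_{k+1}-\theta^\circ)\le\frac{|\theta_{k+1}-\theta^\circ|^2-|\theta_{k+2}-\theta^\circ|^2}{2\alpha_k}+2\kappa^2\alpha_k.$$

Since $1/\alpha_k$ increases, the right sides sum to at most $2\rho^2/\alpha_T+2\kappa^2\sum\alpha_k\le6\kappa\rho\sqrt T$. Replacing $\theta_{k+1}$ by $\theta_k$ on the left adds at most $4\kappa^2\sum\alpha_k\le8\kappa\rho\sqrt T$.

For the next two parts, regard $F_k$ as a function of the outputs $X(\lambda_k^j,s_k)$, with the inner product averaged over $j$. Its Hessian is $\mu I$, and its gradient has norm at most $2(\kappa+\mu\rho)$. Thus $e^{-\beta F_k}$ is concave on outputs bounded by $\rho$. We run separate copies of the rule on even and odd $k$, which removes the one-step delay [21].

(ii) For $\beta$-exp-concave losses with gradients bounded by $G$, on a convex set of diameter $\Delta$ in $\Re^d$, the online Newton step has regret $O((\beta^{-1}+G\Delta)d\log T)$ [22, Theorem 2]. Here $G\Delta\le4\rho(\kappa+\mu\rho)\le\beta^{-1}$.

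(iii) As in [23], each copy weights $X\in\mathcal N$ by $\exp(-\beta\sum F_i(X))$, summed over its own past losses, and outputs the weighted mean. By concavity, $e^{-\beta F_k(X_k)}$ is at least the ratio of the new total weight to the old. Multiplying these ratios bounds the regret of each copy by $\beta^{-1}\ln|\mathcal N|$.

Now let the disturbances be independent and identically distributed. Let $\mathcal C$ consist of the functions on $\mathcal X$ that vanish at $x_0$ and have a subgradient in $\Lambda$ at every point. They are convex and $\kappa$-Lipschitz, and $\mathcal C$ is a compact convex subset of $C(\mathcal X)$. For $V\in\mathcal C$ we have $V(y)=\max_{\lambda\in\Lambda}\{\lambda^Ty-W(\lambda)\}$, so the minimax theorem gives

$$\min_u\{\ell(z,u,\xi)+V(f(z,u,\xi))\}=\max_{\lambda\in\Lambda}\{H(z,\lambda,\xi)-W(\lambda)\}.$$

By (A2), the right side has a subgradient in $\Lambda$ at each $z$, and so does its expectation. The Bellman operator, normalized to vanish at $x_0$, therefore maps $\mathcal C$ continuously into itself. Schauder's theorem gives a convex solution $V$ of Eq. (15).

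For $\gamma>0$, the minimizer of $V(z)-\lambda^Tz+\gamma|z|^2$ over $\mathcal X$ is continuous in $\lambda$, and its gap is at most $\gamma\max_{\mathcal X}|z|^2$. Contract this map slightly towards an interior point and approximate it uniformly by some $\Phi\theta^\circ$. This produces $\mathcal X$-valued networks with arbitrarily small $\varepsilon$. Each is admissible once $T^{1/4}\ge|\theta^\circ|$, and the other terms of Eq. (16) are $O(T^{3/4})$. ∎

Part (iii) places no restriction on the architecture, although its computation grows with $|\mathcal N|$. For instance, suppose that $V$ is known to be one of $N$ candidates. Taking their inverse co-state maps as $\mathcal N$ bounds the total excess cost by $2\beta^{-1}\ln N+S+8\kappa\rho$ for every $T$.

### 3.4 Removal of the Stability Requirement for the Regulator

We now drop (A1)–(A3) and return to the setting of [2]:

$$x_{k+1}=Ax_k+Bu_k,\qquad \ell=q(x)+r(u),$$

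with unconstrained states and controls and an infinite horizon. Let $(A,B)$ be stabilizable. Let $q$ and $r$ be $\mu$-strongly convex, $\mu>0$, with Lipschitz gradients and minimum value zero at the origin. Denote the optimal cost by $V$ and the optimal feedback by $u^*$.

The function $V$ is finite and convex, and it satisfies Bellman's equation. Add to and subtract from any trajectory the response of a stabilizing linear feedback to an initial state $v$. This gives $V(x+v)+V(x-v)\le2V(x)+L|v|^2$ for some $L$. Hence $\nabla V$ is $L$-Lipschitz and $q(x)\le V(x)\le\frac L2|x|^2$. The procedure below needs such a bound $L$, but no stabilizing gain. Define $W$ and $D$ by Eq. (6) with $\mathcal X=\Re^p$.

The critic is

$$X_\theta(\lambda)=\nu\lambda+\Phi(\lambda)\theta,\qquad\nu>0, \qquad (18)$$

where $\Phi$ is continuous and $\|\Phi(\lambda)\|\le|\lambda|$. The weights lie in a closed convex set $\Omega$ on which $\lambda^T\Phi(\lambda)\theta\ge0$ for all $\lambda$. One example is a sum of monotone units that vanish at zero, with nonnegative weights. Another is $(\nu I+Z)\lambda$ with $Z+Z^T\ge0$, which contains the linear quadratic solution when $\nu\le1/L$.

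Let $u(\lambda)$ minimize $r(u)+\lambda^TBu$. At the state $x_k$, take any solution $\lambda_{k+1}$ of

$$X_\theta(\lambda)=Ax_k+Bu(\lambda) \qquad (19)$$

and apply $u_k=u(\lambda_{k+1})$. Comparison with $u=0$ shows that $\lambda^TBu(\lambda)\le0$, so $\lambda^T(X_\theta(\lambda)-Bu(\lambda))\ge\nu|\lambda|^2$. A solution therefore exists by Brouwer's theorem, and every solution obeys $|\lambda_{k+1}|\le\|A\||x_k|/\nu$. If $\Phi(\cdot)\theta$ is monotone and Lipschitz, Eq. (19) is strongly monotone, and Eq. (7) without projection solves it for small $\eta$.

Episode $i=1,2,\dots$ starts at any $x_0\ne0$ and uses fixed weights $\theta_i$. It ends at the first $N\ge1$ at which one of two events occurs:

- $\sum_{k\le N}q(x_k)\ge L|x_0|^2$, in which case it is *aborted*;
- otherwise, $|x_N|<|x_0|/i$, in which case it is *completed*.

If the first event never occurs, then $x_k\to0$, so $N$ is finite. Set $\lambda_{N+1}=0$ and $u_N=0$, and update

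$$\theta_{i+1}=\Pi_\Omega\Big[\theta_i-\frac{\alpha\,h_i}{|x_0|^2}\Big],\quad h_i=\sum_{k=1}^N\Phi(\lambda_k)^T\delta_k,\quad\delta_k=\nabla q(x_k)+A^T\lambda_{k+1}-\lambda_k. \qquad (20)$$

The normalized excess cost of the episode is $\Delta_i=\big(\sum_{k=0}^N\ell_k-V(x_0)\big)/|x_0|^2$. Put $K=2L\|A\|^2/(\mu\nu^2)$.

**Claim 5:** In this setting, let $\alpha>0$ and $2\alpha LK\le1$. Suppose that some $\theta^\circ\in\Omega$ satisfies $D(X_{\theta^\circ}(\lambda),\lambda)\le\varepsilon|\lambda|^2$ for all $\lambda$. Then for every $\theta_1\in\Omega$ and every sequence of initial states,

$$\sum_{i=1}^n|\Delta_i|\le\frac{|\theta_1-\theta^\circ|^2}{2\alpha}+2L+2K\varepsilon n. \qquad (21)$$

If $\varepsilon=0$, only finitely many episodes are aborted and $\Delta_i\to0$. The control errors $\sum_{k<N}|u_k-u^*(x_k)|^2/|x_0|^2$ are then summable over the episodes.

**Proof:** The stopping rule and the bound $q(x_0)\le\frac L2|x_0|^2$ give $\sum_{k<N}q(x_k)<L|x_0|^2$. Hence

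$$\sum_{k=1}^N|\lambda_k|^2\le K|x_0|^2,\qquad|h_i|^2\le K|x_0|^2\sum_{k=1}^N|\delta_k|^2. \qquad (22)$$

Let $\Gamma_k=\lambda_k^Tx_k-W(\lambda_k)$, so that $\Gamma_{N+1}=-W(0)=0$. Since $W$ is finite, the derivation of Eq. (13) applies without compactness. For $0\le k\le N$ and all $z$, it gives

$$V(z)\ge\ell_k+\Gamma_{k+1}+(\nabla q(x_k)+A^T\lambda_{k+1})^T(z-x_k).$$

Thus $\ell_0+\Gamma_1\le V(x_0)$, and for $1\le k\le N$,

$$\ell_k+\Gamma_{k+1}-\Gamma_k\le D(z,\lambda_k)+\delta_k^T(x_k-z).$$

The function $D(\cdot,\lambda)$ is nonnegative with an $L$-Lipschitz gradient. Therefore $|\nabla_zD|^2\le2LD$, and $D(z+v,\lambda)\le2D(z,\lambda)+L|v|^2$.

Choose $z=X_{\theta^\circ}(\lambda_k)+\delta_k/(2L)$. By Eq. (19), $x_k-X_{\theta^\circ}(\lambda_k)=\Phi(\lambda_k)(\theta_i-\theta^\circ)$. Summing over $k$ and using Eq. (22), we obtain

$$(\Delta_i-2K\varepsilon)|x_0|^2+\frac1{4L}\sum_{k=1}^N|\delta_k|^2\le h_i^T(\theta_i-\theta^\circ). \qquad (23)$$

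Expand the square in Eq. (20) and insert Eqs. (22) and (23):

$$|\theta_{i+1}-\theta^\circ|^2\le|\theta_i-\theta^\circ|^2-2\alpha(\Delta_i-2K\varepsilon)-\frac{\alpha}{|x_0|^2}\Big(\frac1{2L}-\alpha K\Big)\sum_{k=1}^N|\delta_k|^2.$$

The last term can be dropped, so $\sum_{i\le n}\Delta_i\le|\theta_1-\theta^\circ|^2/(2\alpha)+2K\varepsilon n$.

It remains to bound $\Delta_i$ from below. An aborted episode has $\Delta_i\ge L/2$. For a completed episode, strong convexity in the control gives

$$\ell_k+V(x_{k+1})-V(x_k)\ge\tfrac\mu2|u_k-u^*(x_k)|^2.$$

Summing over $k<N$ and using $V(x_N)\le L|x_0|^2/(2i^2)$ yields

$$\Delta_i\ge\frac{\mu}{2|x_0|^2}\sum_{k<N}|u_k-u^*(x_k)|^2-\frac L{2i^2}.$$

In both cases $|\Delta_i|\le\Delta_i+L/i^2$, which proves Eq. (21). The same two lower bounds give the assertions for $\varepsilon=0$. ∎

### 3.5 Discussion on the Direction of the Critic

When $\varepsilon=0$, Eq. (23) shows that every episode with positive excess cost produces a step directed towards the optimal weights. The conventional critic lacks this property. Divergence examples were given in [10]; the following one lies within the problem class of Section 3.4.

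Write $x=(x^{(1)},x^{(2)},x^{(3)})$ and consider

$$x_{k+1}=\big(0,\;x_k^{(1)},\;6x_k^{(2)}+u_k\big),\qquad\ell=\tfrac12(|x|^2+u^2),\qquad x_0=(1,0,0).$$

The optimal co-state is $\mathrm{diag}(20,19,1)\,x$, and the optimal cost is $10$. Take the conventional critic

$$g_\theta(x)=\mathrm{diag}(20,\;19+3\theta,\;1+\theta)\,x,$$

which is exact at $\theta=0$. In each episode solve $u_k=-B^Tg_\theta(x_{k+1})$ exactly, put $\lambda_k=g_\theta(x_k)$, and add $\alpha\sum_{k\ge1}(\partial g_\theta(x_k)/\partial\theta)^T\delta_k$ to $\theta$.

**Claim 6:** For all sufficiently small $\alpha>0$ and every initial weight in $(0,1+\sqrt5)$, the weight converges to $1+\sqrt5$. The cost converges to $10+\frac92(3-\sqrt5)>13$.

**Proof:** With $\sigma=6/(2+\theta)$, the trajectory is $x_1=(0,1,0)$, $x_2=(0,0,\sigma)$, $x_3=0$. Its cost is $10+(\sigma-3)^2$. The residuals are $\delta_1=(0,3\theta(\sigma-1),0)$ and $\delta_2=(0,0,-\theta\sigma)$, so the update is

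$$\theta\mapsto\theta+\alpha\theta(9\sigma-9-\sigma^2).$$

The increment vanishes at $\theta=0$ and at $\theta=1+\sqrt5$, where $\sigma=(9-3\sqrt5)/2$, and it is positive between them. For small $\alpha$ the map is increasing on this interval. The weights therefore increase to its right endpoint, and substitution gives the cost. ∎

## 4 Conclusions

For problems with a convex Hamiltonian and bounded invariant sets, inverting the critic bounds the excess control cost by the regret of an ordinary fitting problem, up to the approximation and inner-iteration terms of Eq. (14). The network has to approximate only the optimal inverse co-state map, and the action cycle does not have to converge. For stabilizable linear regulators with smooth, strongly convex costs, the same inequality gives convergence to optimal control along the training trajectories from any admissible weights, provided the network of Eq. (18) contains the optimum.

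These results assume known plant equations. They concern costs and controls rather than convergence of the weights, and they do not say how large a network must be to represent the optimum. Problems with a nonconvex Hamiltonian are not covered.

## References

[1] P. J. Werbos, "Approximate dynamic programming for real-time control and neural modeling," in *Handbook of Intelligent Control*, Van Nostrand Reinhold, 1992.

[2] X. Liu, S. N. Balakrishnan, "Convergence analysis of adaptive critic based optimal control," Proc. American Control Conference, Chicago, 2000.

[3] G. A. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," IEEE Trans. Automat. Contr., Vol. 16, 1971, pp. 382-384.

[4] A. Al-Tamimi, F. L. Lewis, M. Abu-Khalaf, "Discrete-time nonlinear HJB solution using approximate dynamic programming: convergence proof," IEEE Trans. Syst., Man, Cybern. B, Vol. 38, 2008, pp. 943-949.

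[5] D. P. Bertsekas, "Value and policy iteration in optimal control and adaptive dynamic programming," arXiv:1507.01026.

[6] A. Heydari, "Theoretical and numerical analysis of approximate dynamic programming with approximation errors," arXiv:1412.6095.

[7] R. Munos, C. Szepesvári, "Finite-time bounds for fitted value iteration," J. Mach. Learn. Res., Vol. 9, 2008, pp. 815-857.

[8] J. N. Tsitsiklis, B. Van Roy, "An analysis of temporal-difference learning with function approximation," IEEE Trans. Automat. Contr., Vol. 42, 1997, pp. 674-690.

[9] F. S. Melo, S. P. Meyn, M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," Proc. ICML, 2008.

[10] M. Fairbank, E. Alonso, "The divergence of reinforcement learning algorithms with value-iteration and function approximation," Proc. IJCNN, 2012.

[11] G. Weisz, P. Amortila, C. Szepesvári, "Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions," Proc. ALT, 2021.

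[12] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh, "Online control with adversarial disturbances," Proc. ICML, 2019.

[13] J. Zhang, P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392.

[14] K. J. Arrow, M. Kurz, *Public Investment, the Rate of Return, and Optimal Fiscal Policy*, Johns Hopkins Press, 1970.

[15] R. T. Rockafellar, P. R. Wolenski, "Convexity in Hamilton-Jacobi theory I: dynamics and duality," SIAM J. Control Optim., Vol. 39, 2000.

[16] M. V. F. Pereira, L. M. V. G. Pinto, "Multi-stage stochastic optimization applied to energy planning," Math. Programming, Vol. 52, 1991, pp. 359-375.

[17] S. Ross, G. Gordon, J. A. Bagnell, "A reduction of imitation learning and structured prediction to no-regret online learning," Proc. AISTATS, 2011.

[18] D. P. Foster, S. Hart, "Forecast hedging and calibration," J. Political Economy, Vol. 129, 2021.

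[19] B. H. Zhang et al., "Expected variational inequalities," Proc. ICML, 2025.

[20] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," Proc. ICML, 2003.

[21] M. J. Weinberger, E. Ordentlich, "On delayed prediction of individual sequences," IEEE Trans. Inform. Theory, Vol. 48, 2002.

[22] E. Hazan, A. Agarwal, S. Kale, "Logarithmic regret algorithms for online convex optimization," Machine Learning, Vol. 69, 2007, pp. 169-192.

[23] N. Cesa-Bianchi, G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.
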